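# When Is Co-Training Tractable? Dichotomy Theorems for Views with Finite Hidden Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the two views of an example are independent given the label, a linear separator can be learned efficiently from unlabeled data and one label. We ask which kinds of dependence allow results of this type. We consider a fixed number of views, each determining the label, that depend on one another through a fixed finite set of hidden states. A *decoy* is a way of flipping one coin per view, with a bias set by that view's state, so that the coins are fair and mutually independent although each is correlated with the label. We show that decoys are the only obstacle. If there is none, every problem whose views are learnable from statistical queries can be learned in polynomial time from unlabeled data and a constant number of labels. If there is one, and learning parity with noise is hard, then for some such problem unlabeled data saves an efficient learner at most a logarithmic factor in labels.

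We prove a second dichotomy for linear separators, when each view has its own arbitrary distribution and the views are independent on negative examples. A constant number of labels suffices in polynomial time unless the positive label is a noisy OR of independent causes, one per view. In that case, efficient statistical query algorithms need $n^{1-o(1)}$ labels in dimension $n$.

## 1 Introduction

In the model of Balcan and Blum [4], unlabeled data helps by discarding hypotheses that are incompatible with the distribution. If the survivors have a small cover, a few labels choose among them. Their main algorithmic example is co-training [7]: when two views are independent given the label, a linear separator can be found in polynomial time with one labeled example.

The statistical half of this account does not need independence. If the views are independent given *any* small hidden variable, every compatible hypothesis is close to a function of that variable, so the cover is still small. The trouble lies in finding the cover. Efficient algorithms are known only under particular assumptions, and Blum and Balcan [5] raised the need for more general ones as an open problem.

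Our aim here is to classify such assumptions. We give each view a hidden state from a finite set, let the states have an arbitrary joint distribution, which we call the *pattern*, and let each view have an arbitrary distribution given its state. For example,

**Example 1 (correlated styles):** A web page and a link to it are each written in one of a few styles, and the two styles are correlated even given the topic.

**Example 2 (drifting context):** The views are successive occurrences of a word in a document. The sense stays fixed, while the context follows a Markov chain.

**Example 3 (subtypes):** Several sensors observe either background or one of $K$ kinds of target. They are independent given the kind, but the label only says whether a target is present.

We obtain two classifications, both assuming that each view determines the label.

- For the family of all problems learnable from statistical queries (SQ), a pattern is tractable exactly when it has no decoy. The hardness direction assumes that learning parity with noise (LPN) is hard, and it applies to all polynomial-time learners. In Example 1, the only tractable patterns with a nonconstant label have two classes and independence given the label. In Example 2, three views suffice for any stationary reversible chain, however slowly it mixes.

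- For linear separators, with a separate distribution for each view and a single negative state, a pattern is tractable exactly when it is not a noisy OR. The hardness direction is unconditional, but applies only to SQ algorithms. In Example 3, exactly $K+1$ views are needed. Thus one hidden bit on the positive class already defeats two-view co-training.

The number of views and states is constant throughout. The exponents in our running times depend on the pattern and are large.

**Relationship to earlier work.** Blum and Mitchell [7] assume independence and an initial weak predictor. Balcan, Blum and Yang [6] replace independence by expansion, for learners with one-sided error. The closest algorithmic result is that of Blum and Mansour [8], who handle a weak dependence condition for homogeneous separators with an inverse-polynomial margin and centered data. Wang and Zhou [19] give a necessary and sufficient condition for co-training viewed as label propagation, which does not concern running time. Work on multi-view mixtures establishes identifiability [1, 18], or gives algorithms when features with full-rank conditional means are supplied [2]. In our setting the features must be discovered. We know of no earlier computational classification of dependence patterns. Borrowed techniques are credited where they are used.

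**Outline of results.** Section 2 defines the model. Section 3 gives the algorithm for patterns with no decoy (Theorem 1), and Section 4 gives the converse (Theorem 2). Section 5 applies the criterion to Examples 1 and 2. Section 6 proves the dichotomy for linear separators (Theorems 3 and 4).

## 2 A Formal Framework

Fix a number of views $r\ge2$, a number of labels $k$, and finite sets of states $Z_1,\dots,Z_r$. Every state carries a label in $[k]$. Let $Z$ be the set of tuples $z=(z_1,\dots,z_r)$ whose entries carry the same label, and call that label $y$.

**Definition 1** *A* pattern *is a distribution $Q$ on $Z$. A* problem *with pattern $Q$ consists of distributions $D_{j,a}$ on instance spaces $X_j$, for $a\in Z_j$, and targets $c_j^*:X_j\to[k]$ that output the label of $a$ with probability one under $D_{j,a}$. An example is obtained by drawing $z\sim Q$ and then independently drawing each $x_j\sim D_{j,z_j}$.*

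An unlabeled example is $(x_1,\dots,x_r)$, and a labeled example also includes $y$. The states are never observed.

We may declare in advance a partition of the views into *tie classes*. Tied views have the same states, the same marginal under $Q$, and the same distributions $D_{j,a}$ and target. The example-pairs of [4] are tied, as are the views in our Example 2. The views are *untied* if every class is a singleton.

The learner need not know $Q$. An *assumption* is a compact semialgebraic set $\mathcal Q$ of patterns, for instance a single pattern or a set defined by finitely many non-strict polynomial inequalities. Constants and exponents may depend on $\mathcal Q$. We write $n$ for the size parameter of the problem.

**Definition 2** *A* statistical query *[15] asks for the expectation of a $[-1,1]$-valued function to within a tolerance $\tau$. An* SQ learner *for view $j$ takes $\epsilon$, makes such queries about $(x_j,y)$, and outputs a hypothesis of error at most $\epsilon$ whenever all answers are within tolerance. Its running time, $1/\tau$, and the evaluation times of its queries and output are $\mathrm{poly}(n,1/\epsilon)$.*

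The learner has to work only on the family of problems under consideration. We take it to be deterministic; for a randomized learner, repeat each run below $O(\log(2/\delta))$ times. When we give a learner invalid answers, we cut it off at its time bounds.

**Definition 3** *A* decoy *for $Q$ is a list of functions $g_j:Z_j\to\mathbb R$, equal on tied views, such that*

1. *$\mathbf E\big[\prod_{j\in S}g_j(z_j)\big]=0$ for every nonempty $S\subseteq[r]$, and*
2. *for every $j$ there is a label $c$ with $\mathbf E\big[g_j(z_j)\mathbf 1[y=c]\big]\neq0$.*

After scaling, $g_j(z_j)$ is the bias of a $\pm1$ coin, and the first condition says that the $r$ coins are fair and independent. For rational $Q$, the existence of a decoy is an existential statement over the reals, so it is decidable.

For functions on states, $\|\cdot\|$ denotes the maximum norm.

## 3 Patterns with no decoy: an algorithm

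**Theorem 1** *Suppose no pattern in $\mathcal Q$ has a decoy. Given SQ learners for the views, any problem with pattern in $\mathcal Q$ can be learned to error $\epsilon$ in every view, with probability $1-\delta$, in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$, from unlabeled examples and*
$$O\big(\tfrac1\epsilon\log\tfrac2\delta\big)$$
*labeled examples. If $\mathcal Q$ is a single pattern, $O(\log\frac2\delta)$ labeled examples suffice.*

The algorithm uses unlabeled data only to answer polynomially many statistical queries. We answer each from a fresh sample, and assume from now on that all answers are within tolerance.

### 3.1 From a list of candidates to a few labels

The last stage follows the cover-based approach of [4].

**Lemma 1** *Suppose the views have SQ learners. Suppose also that, for any $\epsilon_1$, unlabeled data yields in time $\mathrm{poly}(n,1/\epsilon_1)$ a list of single-view hypotheses, one of which has error at most $\epsilon_1$. Then the conclusion of Theorem 1 holds.*

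**Proof:** Let $\nu=\epsilon/40$ and $\epsilon_2=\nu/(r+2)$. Let $\tau$ be a tolerance sufficient for all the learners at accuracy $\epsilon_2$, and take $\epsilon_1=\tau/4$. For each candidate, run all $r$ learners with its predictions as labels, estimating their queries to within $\tau/2$. This gives a list of tuples $(h_1,\dots,h_r)$. The accurate candidate produces valid answers, and hence a tuple whose errors are all at most $\epsilon_2$.

For each tuple, estimate to within $\epsilon_2$ the probability that its $r$ predictions are not all equal. Keep it if the estimate is at most $(r+1)\epsilon_2$. The accurate tuple survives, and every survivor has disagreement at most $\nu$.

For a survivor, let $t(z)$ be the most likely value of $h_1(x_1)$ given $z$. Since $x_1$ and $x_2$ are independent given $z$,
$$\Pr[h_1(x_1)\ne t(z)]\le\Pr[h_1(x_1)\ne h_2(x_2)]\le\nu .$$
Estimate the distances between the survivors' first hypotheses to within $\nu$, and choose a maximal set of survivors at pairwise estimated distance greater than $3\nu$. They have distinct functions $t$, so there are at most $k^{|Z|}$ of them. One of them has $err(h_1)\le5\nu$.

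By Chernoff bounds, minimizing empirical error over this set on $O(\frac1\epsilon\log\frac2\delta)$ labeled examples selects a tuple with $err(h_1)\le\epsilon/2$. All its hypotheses have error at most $\epsilon$.

For a single pattern, let $p_{\min}$ be the least positive value of $Q$, and use $\nu=\min(\epsilon,p_{\min})/40$. Now $O(\log\frac2\delta)$ labels select a tuple with $err(h_1)\le p_{\min}/2$. This forces $t(z)=y$ on the support of $Q$, so all its errors are at most $2\nu$. ∎

### 3.2 Searching for features

A *test* for view $j$ is an efficiently computable function $\phi:X_j\to[-1,1]$. Its *profile* is the function $\bar\phi(a)=\mathbf E_{D_{j,a}}[\phi]$ on $Z_j$. We cannot observe profiles, but they lie in a space of constant dimension, and
$$\mathbf E\Big[\prod_j\phi_j(x_j)\Big]=\mathbf E\Big[\prod_j\bar\phi_j(z_j)\Big].\tag{1}$$

Each view will have a *dictionary* of tests, shared within its tie class and containing the constant $1$. Let $V_j$ be the span of their profiles. The dictionaries are *$\sigma$-conditioned* if every $v\in V_j$ is a combination of dictionary profiles whose coefficients have absolute sum at most $\|v\|/\sigma$.

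Suppose we add a test whose profile is at distance more than $\xi$ from $V_j$, where $\xi,\sigma\le1$. If $v=v_0+\lambda\bar\phi$ with $v_0\in V_j$, then $|\lambda|\le\|v\|/\xi$ and $\|v_0\|\le2\|v\|/\xi$. So the new dictionaries are $(\sigma\xi/3)$-conditioned.

Both of our algorithms explore a tree. The root has only constant tests. At each node, a routine produces polynomially many candidate hypotheses and tests. For each test we create a child by adding it to its dictionary. We stop at depth $\sum_j|Z_j|$.

Set $\sigma_0=1$ and $\sigma_{t+1}=\sigma_t\xi_t/3$, where $1/\xi_t$ will be polynomial in $1/\sigma_t$, $n$ and $1/\epsilon_1$. It is enough to prove the following.

> (∗) At a $\sigma_t$-conditioned node of depth $t$, the routine produces either a hypothesis of error at most $\epsilon_1$, or a test for some view $j$ whose profile is at distance more than $\xi_t$ from $V_j$.

Indeed, the second outcome gives a $\sigma_{t+1}$-conditioned child and increases $\dim V_j$. This can happen fewer than $\sum_j|Z_j|$ times in a row, so some node produces an accurate hypothesis. The depth is constant, so all parameters and the size of the tree are polynomial. Lemma 1 then applies.

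Making progress from a query that one fails to predict is a standard device in SQ theory; see [13]. Here we cannot tell which query that was, so we try all of them.

### 3.3 Letting the other views supply the labels

A *probe* $p$ for a tie class $J$ consists of a view $j\in J$ and one dictionary test $\phi_i$ for each view $i\ne j$. It defines the functional
$$\Lambda_p(g)=\mathbf E\Big[g(z_j)\prod_{i\ne j}\bar\phi_i(z_i)\Big].$$
There are $O(1)$ probes. By (1), $\Lambda_p(\bar\phi)$ can be estimated from unlabeled data for any test $\phi$.

What a learner needs is $Y_c(\bar\phi)$, where $Y_c(g)=\mathbf E[g(z_j)\mathbf 1[y=c]]$. Both $Y_c$ and $V_j$ are the same for all $j\in J$, and we write $V_J$ for the latter.

**Lemma 2** *Suppose no pattern in $\mathcal Q$ has a decoy. There is a constant $C$ with the following property. Let $\theta\le1/2$, let the dictionaries be $\sigma$-conditioned, and put $\eta=\theta^C\sigma^r/2$. Then there are a tie class $J$ and coefficients with $\sum_p|\alpha_{c,p}|\le1/\eta$ such that*
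$$\Big|Y_c(g)-\sum_p\alpha_{c,p}\Lambda_p(g)\Big|\le\theta\|g\|\qquad\text{for all }g\in V_J\text{ and all }c.$$

**Proof:** We use the Łojasiewicz inequality [9, Cor. 2.6.7]: if $F$ and $G$ are continuous semialgebraic functions on a compact semialgebraic set, and $G$ vanishes wherever $F$ does, then $|G|^N\le C'|F|$ for some constants $N,C'$.

Apply it to the set of $(Q,g_1,\dots,g_r)$ with $Q\in\mathcal Q$, $\|g_j\|\le1$ and ties respected, taking
$$F=\max_{S\ne\emptyset}\Big|\mathbf E\prod_{j\in S}g_j(z_j)\Big|,\qquad G=\min_j\max_c|Y_c(g_j)|.$$
Since there is no decoy, $F=0$ implies $G=0$. So there is a constant $C\geq 1$ such that $G\ge\theta$ implies $F\ge\theta^C$, for all $\theta\le1/2$.

Suppose every class $J$ had some $g_J\in V_J$ with $\|g_J\|\le1$, $\max_p|\Lambda_p(g_J)|\le\eta$ and $\max_c|Y_c(g_J)|>\theta$. Give each view the function of its class. For a nonempty $S$, fix $j\in S$ and expand the other factors in their dictionaries. This writes $\mathbf E\prod_{i\in S}g_i$ as a combination of probes of $g_j$, with total weight at most $\sigma^{-(r-1)}$. Hence $F\le\eta\sigma^{-(r-1)}<\theta^C$ while $G>\theta$, a contradiction.

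So some class $J$ has no such function. By homogeneity,
$$|Y_c(g)|\le\theta\|g\|+\max_p|\Lambda_p(g)|/\eta\qquad\text{for all }g\in V_J.$$
By the Hahn–Banach theorem, the functional $(g,(\Lambda_p g)_p)\mapsto Y_c(g)$ extends to all pairs $(g,u)$ with the bound $\theta\|g\|+\|u\|_\infty/\eta$. The coefficients of $u$ in this extension are the required $\alpha_{c,p}$. ∎

**Proof of Theorem 1:** Let $\tau\le1$ be a tolerance sufficient for all the learners at accuracy $\epsilon_1$, and put $\theta=\tau/(6k)$. At depth $t$, take $\eta$ from Lemma 2 with $\sigma=\sigma_t$, and set $\xi_t=\theta\eta$.

The routine tries every class $J$ and every array $\hat\alpha$ from a grid that approximates each vector $(\alpha_{c,p})_p$ to within $\theta$ in $\ell_1$. There are polynomially many choices. For each, it runs the learner of a view in $J$. A query $\psi(x,y)$ defines tests $\phi_c=\psi(\cdot,c)$, and its true answer is $\sum_cY_c(\bar\phi_c)$. We answer
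$$\sum_{c,p}\hat\alpha_{c,p}\hat\Lambda_p(\bar\phi_c),$$
where $\hat\Lambda_p(\bar\phi_c)\in[-1,1]$ estimates $\Lambda_p(\bar\phi_c)$ to within $\theta\eta$. The routine outputs all these tests and all the resulting hypotheses.

Consider the run with the class and coefficients of Lemma 2. If one of its tests has a profile farther than $\xi_t$ from $V_J$, then (∗) holds. Otherwise each $\bar\phi_c$ is within $\xi_t$ of some $g\in V_J$, and $\|g\|\le2$. Pass through the quantities
$$Y_c(\bar\phi_c),\quad Y_c(g),\quad\alpha_c\cdot\Lambda(g),\quad\alpha_c\cdot\Lambda(\bar\phi_c),\quad\alpha_c\cdot\hat\Lambda(\bar\phi_c),\quad\hat\alpha_c\cdot\hat\Lambda(\bar\phi_c).$$
The successive differences are at most $\theta,2\theta,\theta,\theta,\theta$. So every answer is within $6k\theta=\tau$ of the truth, the learner succeeds, and again (∗) holds. ∎

## 4 Patterns with a decoy: hardness

We assume that LPN is hard in the following standard sense. For uniform $s\in\mathbb F_2^n$, polynomial-size circuits cannot distinguish polynomially many pairs $(a,\langle a,s\rangle+e)$ from uniform pairs with non-negligible advantage. Here each $a$ is uniform and $e\sim\mathrm{Bernoulli}(1/8)$.

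**Theorem 2** *Suppose $Q$ has a decoy and LPN is hard. There is a family of problems with pattern $Q$, indexed by $s\in\mathbb F_2^{2n}$, with these properties.*

*(a) Each view has an SQ learner, and can be learned exactly in polynomial time, with high probability, from $O(n\log n)$ labeled examples.*

*(b) For uniform $s$, any polynomial-time algorithm with unlabeled data and $m\le n/r-1$ labeled examples has expected error at least*
$$1-\max_c\Pr[y=c]-\frac{r^2(m+1)}{2n}-o(1),$$
*even if its hypothesis sees all the views.*

This obstacle is purely computational. With unlimited time, we could apply the pruning in Lemma 1 to all $2^{2n}$ targets, using polynomially many unlabeled examples and $O(1)$ labels.

**Proof:** Scale the decoy so that $\|g_j\|\le2^{-r}$. Let $\mathrm{code}(c)\in\mathbb F_2^{kn}$ have $k$ blocks of length $n$, with ones in block $c$ and zeros elsewhere. In state $z_j$, view $j$ is
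$$x_j=\big(t_j,\ \ a_j=s_{t_j}+\beta_j,\ \ A_j,\ \ A_js+e_j+\mathrm{code}(y)\big).$$
The index $t_j\in[2n]$ and the matrix $A_j$ are uniform. The bit $\beta_j$ satisfies $\mathbf E(-1)^{\beta_j}=g_j(z_j)$. The noise $e_j$ is Bernoulli$(1/8)$, conditioned on having fewer than $n/2$ ones in each block. This conditioning has a negligible effect on the distribution, and we ignore it in the reduction. The target subtracts $A_js$ and decodes by majority.

For (a), choose $c$ with $Y_c(g_j)\ne0$. Given $t_j=t$, the variable $(-1)^{a_j}\mathbf 1[y=c]$ has mean $(-1)^{s_t}Y_c(g_j)$. So $2n$ queries of tolerance $\Omega(1/n)$, or $O(n\log n)$ labeled examples, reveal $s$.

For (b), we first generate unlabeled examples from LPN samples for $s$. The first decoy condition makes $\beta=(\beta_1,\dots,\beta_r)$ uniform. So the pairs $(t_j,a_j)$ are uniform and independent of $s$. Write $\beta_S=\sum_{j\in S}\beta_j$ and $\pi_c=\Pr[y=c]$. Then
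$$\Pr[y=c\mid\beta]=\pi_c+\sum_{S\ne\emptyset}(-1)^{\beta_S}\gamma_{S,c},\qquad\gamma_{S,c}=\mathbf E\Big[\mathbf 1[y=c]\prod_{j\in S}g_j(z_j)\Big].$$
We have $\sum_c\gamma_{S,c}=0$ and $|\gamma_{S,c}|\le2^{-r}\pi_c$. Therefore
$$\nu_{S,i}(c)=\pi_c+(2^r-1)(-1)^i\gamma_{S,c}$$
is a distribution on labels for $i\in\{0,1\}$.

We can thus sample $y$ given $\beta$ by choosing a uniform nonempty $S$, drawing $y^0\sim\nu_{S,0}$ and $y^1\sim\nu_{S,1}$, and setting $y=y^{\beta_S}$. This gives
$$\mathrm{code}(y)=\mathrm{code}(y^0)+\Big(\sum_{j\in S}(a_j+s_{t_j})\Big)\big(\mathrm{code}(y^0)+\mathrm{code}(y^1)\big)=Bs+d,$$
where $B$ and $d$ are sampled without knowing $s$.

Following Applebaum, Cash, Peikert and Sahai [3], take a fresh LPN batch $(A',u=A's+e)$ for each view and output $(A'+B,\ u+d)$. This has the required form, since $u+d=(A'+B)s+e+(Bs+d)$.

Now we build a distinguisher. First draw the indices $t_j$ for $m$ labeled examples and one test example. Choose $n$ positions containing all these indices, and pick the bits of $s$ there at random. Let the unknown LPN secret fill the other $n$ positions. We obtain LPN samples for $s$ by appending random columns and adding their known contribution.

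Generate the labeled examples and the test example directly, by drawing $z$ and $\beta$. The bits $s_{t_j}$ they require are known. Generate unlabeled examples as above. Run the learner, and accept if it predicts the test label.

With LPN samples, this simulates the learning problem. With uniform samples, the last two components of every view are uniform, and the unlabeled data is independent of $s$. Except with probability $r^2(m+1)/(2n)$, the test indices are distinct and absent from the labeled examples. Their secret bits then mask the test coins perfectly, so the prediction is independent of the test label. The acceptance probability is therefore at most $\max_c\pi_c+r^2(m+1)/(2n)$. Indistinguishability gives (b). ∎

## 5 Applying the criterion

For two views, the assumption of Blum and Mitchell turns out to be necessary for any guarantee covering all SQ-learnable problems.

**Corollary 1** *A pattern with two untied views and a nonconstant label has no decoy if and only if exactly two labels occur and $z_1,z_2$ are independent given $y$.*

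**Proof:** Discard states and labels of probability zero. Let $H_j$ be the mean-zero functions on $Z_j$, and let $N_j=\{g\in H_j:\mathbf E[g\mid y]=0\}$. This subspace has codimension $k-1\ge1$.

Having no decoy means that, for each $g\in H_1\setminus N_1$, the kernel of $g'\mapsto\mathbf E[gg']$ on $H_2$ lies in $N_2$. This kernel has codimension at most one, so $k=2$ and the kernel equals $N_2$. Since $H_1\setminus N_1$ spans $H_1$, every function of $z_1$ is orthogonal to $N_2$. Thus $\mathbf E[g'\mid z_1]=\mathbf E[g'\mid y]$ for every function $g'$ of $z_2$, which is conditional independence.

Conversely, independence gives $\mathbf E[gg']=\mathbf E\big[\mathbf E[g\mid y]\,\mathbf E[g'\mid y]\big]$. With two labels and $g\notin N_1$, $g'\notin N_2$, both factors are nonzero multiples of the centered label. So the expectation is nonzero. ∎

**Corollary 2** *Let the views be tied, and let $z_1,\dots,z_r$ be consecutive states of an unknown stationary Markov chain on $K$ states that never changes the label. Theorem 1 applies if $r\ge K$. It also applies if $r\ge3$ and the chain is reversible.*

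**Proof:** In both cases the patterns form a polynomial image of a compact semialgebraic set. Let $T$ be the transition operator on $L^2$ of the stationary distribution. It fixes the label indicators. A decoy $g$ has mean zero and satisfies $\langle g,T^tg\rangle=0$ for $1\le t<r$.

If $r\ge K$, the Cayley–Hamilton theorem on the mean-zero functions extends this to all $t\ge1$. The averages of the powers of $T$ converge to the orthogonal projection onto its fixed functions. So $g$ is orthogonal to the label indicators, a contradiction.

In the reversible case, $0=\langle g,T^2g\rangle=\langle Tg,Tg\rangle$. Hence $\langle g,\mathbf 1[y=c]\rangle=\langle Tg,\mathbf 1[y=c]\rangle=0$, again a contradiction. ∎

## 6 Linear separators

The problems in Theorem 2 were designed to be hard, and a particular concept class may tolerate more dependence. We now determine how much more for linear separators.

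Throughout this section, the views are untied, the labels are $\pm1$, and $Q$ is a fixed pattern in which both labels and all states of each view have positive probability. Each view has **exactly one negative state**, called $0$. Thus the views are independent on negative examples, and may have any finite pattern of dependence on positive ones.

The targets are $\mathrm{sign}(w_j\cdot x)$ on $\mathbb R^n$. The distributions are arbitrary, subject to the precision bound $|w_j\cdot x|\ge2^{-b}|w_j||x|>0$.

**Definition 4** *Let $\Delta_j$ be the set of $\rho:Z_j\to[0,\infty)$ with $\rho(0)=0$ and $\mathbf E\rho(z_j)=1$. The pattern is a* noisy OR *if there are $\rho_j\in\Delta_j$ with $\mathbf E\prod_{j\in S}\rho_j(z_j)=1$ for all $S$. Equivalently, the functions $\rho_j-1$ form a decoy.*

To explain the name, let view $j$ raise a flag with probability proportional to $\rho_j(z_j)$. The flags are mutually independent, and any one of them forces the label to be positive.

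**Theorem 3** *If $Q$ is not a noisy OR, linear separators with pattern $Q$ can be learned to error $\epsilon$, with probability $1-\delta$, in time $\mathrm{poly}(n,b,1/\epsilon,\log(1/\delta))$. The algorithm uses statistical queries to the unlabeled distribution and $O(\log\frac2\delta)$ labeled examples.*

**Theorem 4** *Suppose $Q$ is a noisy OR, and let $0<\gamma<1$. For all large $n$, there is a random linear-separator problem with pattern $Q$ and $b=\mathrm{polylog}(n)$, and a number*
$$T=\exp\big(\Omega((\log n/\log\log n)^2)\big),$$
*with the following property. Any algorithm with at most $n^{1-\gamma}$ labeled examples and $T$ statistical queries of tolerance $1/T$ to the unlabeled distribution has, for some valid answers, expected error at least $\min_c\Pr[y=c]-\gamma$.*

**Example 3, continued.** Suppose $z_1=\dots=z_r=z\in\{0,\dots,K\}$. If $r\le K$, set $\rho_j(a)=1$ for $1\le a<j$, set $\rho_j(j)=\Pr[z=0\text{ or }z\ge j]/\Pr[z=j]$, and set $\rho_j=0$ elsewhere. Each $\rho_j$ has mean one, and $\prod_{j\in S}\rho_j=\rho_{\min S}$. So the pattern is a noisy OR. Conversely, the functions $\rho_j-1$ of a noisy OR are nonzero, orthogonal and of mean zero, which forces $r\le K$. Efficient SQ co-training from few labels therefore takes exactly $K+1$ views.

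The two criteria do differ. With two views, $\mathbf E[\rho_1\rho_2]$ is an average of the ratios $Q(a,a')/(Q(a)Q(a'))$ over positive states. So if all these ratios exceed one, the pattern is not a noisy OR. By Corollary 1, it still has a decoy unless it is conditionally independent.

### 6.1 The algorithm

We need two tools for a single view. The first takes the place of the outlier removal step in [4], and uses rescaling in the manner of Dunagan and Vempala [12].

**Lemma 3** *Given an efficiently decidable region $R$ of probability at least $\mu$, unlabeled statistical queries yield in time $\mathrm{poly}(n,b,1/\mu)$ a list of tests that vanish outside $R$ and include $\mathbf 1_R$. Some combination $\psi$ of them, with coefficients of absolute sum at most $2n$, satisfies*
$$\psi\ge0\text{ on positive examples},\qquad\mathbf E\big[\psi\mathbf 1[y=-1]\big]=0,\qquad\mathbf E[\psi\mid R]\ge\frac{\Pr[y=1\mid R]}{6n^2}.$$

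**Proof:** Condition throughout on $R$. Start with $A=I$ and repeat the following $16nb+1$ times. Let $u=Ax/|Ax|$, and add the coordinates of $u\mathbf 1_R$ to the list. Estimate $\Sigma=\mathbf E[uu^\top]$ by a symmetric matrix $\hat\Sigma$, to within $1/(100n^2)$ in operator norm. Let $v$ be a top unit eigenvector of $\hat\Sigma$, absorbing any numerical error into $\hat\Sigma$. Replace $A$ by $(I-vv^\top/2)A$.

For the analysis, let $\hat w=A^{-\top}w/|A^{-\top}w|$ and $\ell=\hat w\cdot u$. Then $|\ell|\le1$, and $\ell$ has the sign of the label. An update multiplies $|Ax|^2$ by $1-\frac34(v\cdot u)^2$, and $|A^{-\top}w|^2$ by $1+3(v\cdot\hat w)^2$. Since $\Sigma$ has trace one, $v^\top\Sigma v\ge0.98/n$.

So if $(v\cdot\hat w)^2\le1/(5n)$, the update increases $\mathbf E\ln\ell^2$ by at least
$$\tfrac34v^\top\Sigma v-3(v\cdot\hat w)^2\ge1/(8n).$$
This quantity starts at $-2b$ or more and is never positive. Hence in some round $(v\cdot\hat w)^2>1/(5n)$, and in that round
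$$\mathbf E|\ell|\ge\hat w^\top\Sigma\hat w\ge\frac{0.99}{n}\cdot\frac1{5n}-\frac2{100n^2}\ge\frac1{6n^2}.$$

Let $\beta_+$ and $\beta_-$ be the means of $|\ell|$ on the two classes, taken to be zero for an absent class. Put $\psi=(\ell+\beta_-)\mathbf 1_R$. The coefficient bound and the first two properties are immediate. Finally, $\mathbf E\psi=\Pr[y=1](\beta_++\beta_-)\ge\Pr[y=1]\,\mathbf E|\ell|$. ∎

The second tool is the usual multicalibration argument [14], with tests that depend on the cell.

**Lemma 4** *Let $W\in[-1,1]$ be jointly distributed with $x$, let $\kappa\le1/2$, and put $\mu=\kappa^3/72$. Statistical queries about $(x,W)$ yield, in time $\mathrm{poly}(n,b,1/\kappa)$, disjoint regions $R$ and values $v_R\in[-1,1]$. Each region has probability at least $\mu$, together they have probability at least $1-\kappa$, and*
$$\big|\mathbf E[(W-v_R)\phi\mid R]\big|\le3\kappa$$
*for every test $\phi$ in a list for $R$ given by Lemma 3.*

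**Proof:** Maintain a function $f(x)$, initially zero, whose values are multiples of $\kappa^2/8$ in $[-1,1]$. Estimate the probabilities of its level sets to within $\mu$, and call a level set heavy if the estimate is at least $2\mu$. The others have total probability at most $3\mu\cdot24/\kappa^2=\kappa$.

For each heavy level set $R$, with value $v_R$, compute its list and estimate the displayed expectations to within $\kappa$. If no estimate exceeds $2\kappa$ in absolute value, output the heavy sets.

Otherwise, take an offending $R$ and $\phi$. On $R$, replace $f$ by $v_R\pm\kappa\phi$ with the sign of the estimate, then clip to $[-1,1]$ and round toward zero. This lowers $\mathbf E[(W-f)^2\mid R]$ by at least $2\kappa^2-\kappa^2-\kappa^2/2$. So there are at most $2/(\kappa^2\mu)$ updates, and $f$ can be evaluated by replaying them. ∎

Taking $W=y$ recovers the known fact [12] that linear separators have an SQ learner. Indeed, let $q=\Pr[y=1\mid R]$. The test $\mathbf 1_R$ gives $|2q-1-v_R|\le3\kappa$, and the combination $\psi$ gives $(1-v_R)q\le36n^3\kappa$. Hence $q(1-q)\le20n^3\kappa$, and predicting $\mathrm{sign}(v_R)$ has error $O(n^3\kappa)$.

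**Proof of Theorem 3:** We use the tree of Section 3.2. Consider a $\sigma$-conditioned node, and put $\eta=c_0\sigma^r$ for a small constant $c_0=c_0(Q)$.

*Step 1: a substitute for the label.* The sets $\Delta_j$ are compact and $Q$ is not a noisy OR. So
$$\max_{S\ne\emptyset}\Big|\mathbf E\prod_{j\in S}(\rho_j-1)\Big|$$
is bounded below by a positive constant on $\prod_j\Delta_j$. Let $\mathcal K_j$ be the compact convex set of $\rho\in\Delta_j$ within distance $\eta$ of $V_j$.

Suppose every view had some $\rho_j\in\mathcal K_j$ with $\max_p|\Lambda_p(\rho_j-1)|\le\eta$. In each product above, keep one factor, replace the others by nearby elements of their spaces $V_i$, and expand those in the dictionaries. This bounds the expectation by $O(\eta\sigma^{-(r-1)})$, which is impossible for small $c_0$.

So for some $j$, the convex set $\{(\Lambda_p(\rho-1))_p:\rho\in\mathcal K_j\}$ misses the cube of radius $\eta$. A separating hyperplane gives $\alpha$ with $\sum_p|\alpha_p|\le1$ and $\sum_p\alpha_p\Lambda_p(\rho-1)\ge\eta$ on $\mathcal K_j$. If $\mathcal K_j$ is empty, any such $\alpha$ will do.

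Round $\alpha$ toward zero onto a grid, with $\ell_1$ error at most $\eta/4$. Let $W$ be the corresponding combination of products of tests. It takes values in $[-1,1]$ and depends only on the views other than $j$. Since $|\Lambda_p(\rho-1)|\le2$,
$$\mathbf E[W\rho(z_j)]\ge\mathbf EW+\eta/2\qquad\text{for all }\rho\in\mathcal K_j.\tag{2}$$
The routine tries every view and every grid point, so it tries this $j$ and $W$.

*Step 2: a nearly pure negative region.* Let $\tau\le1$ be the tolerance of the SQ learner at accuracy $\epsilon_1$. Set
$$\theta=\frac\tau8,\qquad\lambda=\frac\theta{6n^2},\qquad\kappa=\frac{\eta\lambda}{24n},\qquad\mu=\frac{\kappa^3}{72},\qquad\xi=\frac{\eta\lambda\mu}{2n}.$$
Apply Lemma 4 to $(x_j,W)$, and output all the tests in the final lists. If one has a profile farther than $\xi$ from $V_j$, then (∗) holds. So suppose none does.

The mean of $W$ on the union of the regions is within $2\kappa$ of $\mathbf EW$. Hence some region has $v_R\le\mathbf EW+5\kappa$. We claim that $\Pr[y=1\mid R]\le\theta$.

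Otherwise the function $\psi$ of Lemma 3 has $\mathbf E[\psi\mid R]\ge\lambda$. Its profile is nonnegative on positive states. It is zero on the negative state, because there is only one. So $\rho=\bar\psi/\mathbf E\psi$ lies in $\Delta_j$. Its distance from $V_j$ is at most $2n\xi/(\lambda\mu)=\eta$, so $\rho\in\mathcal K_j$. But
$$\mathbf E[W\rho(z_j)]=\frac{\mathbf E[W\psi(x_j)]}{\mathbf E\psi}\le v_R+\frac{6n\kappa}\lambda<\mathbf EW+\frac\eta2,$$
contradicting (2).

*Step 3: learning another view.* Take $i\ne j$. Given $x_j\in R$, the law of $x_i$ is within total variation distance $\theta$ of $D_{i,0}$. For any query $\chi$,
$$\mathbf E\chi(x_i,y)=\mathbf E\chi(x_i,1)+\Pr[y=-1]\,\mathbf E_{D_{i,0}}\big[\chi(\cdot,-1)-\chi(\cdot,1)\big].$$
Using the conditional law in place of $D_{i,0}$ costs at most $4\theta=\tau/2$. So unlabeled data lets us answer the learner's queries to within $\tau$.

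The routine runs the learner in this way for every region, and every value of $\Pr[y=-1]$ on a grid of spacing $\tau/8$. One run gives error at most $\epsilon_1$. This proves (∗), and Lemma 1 completes the proof. ∎

### 6.2 The lower bound

We hide the label in a tiny shift of a periodic distribution, which a low-degree polynomial can read inside a central window. This device comes from lower bounds for noisy linear classification by Diakonikolas and Kane [10], Nasser and Tiegel [16], and Diakonikolas, Ma, Ren and Tzamos [11]. Here there is no label noise. The noisy OR lets positive examples supply all the mass outside the window, without creating any dependence that an SQ algorithm can detect.

**Proof of Theorem 4:** *One block.* Let $L$ be even and $q\geq 3$ an integer, both chosen below. Let $U$ be uniform on pairs $(u,v)\in\{0,\dots,q-1\}^L\times\{0,\dots,q-1\}$. A secret is a set $s\subset[L]$ of size $L/2$; there are at least $2^{L/2}$ secrets.

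Write $u_s=\sum_{i\in s}u_i$. The *window* is the event $|u_s-\mathbf Eu_s|\le dq$, where $d=\lceil a\sqrt L\rceil$. Its complement has a probability $\mu$ that does not depend on $s$ and is positive for large $L$. Hoeffding's inequality gives $\mu\le2e^{-4a^2}$. Choose the constant $a$ so that $r\mu\max_j\|\rho_j\|\le\gamma/2$.

Define four distributions:

- $F_s$: $u$ is uniform and $v=u_s\bmod q$.
- $P_s$: $F_s$ conditioned on the window.
- $O_s$: $F_s$ conditioned on its complement.
- $N_s$: $P_s$ with $v$ replaced by $v+1\bmod q$.

The negative state emits $N_s$. A positive state $z_j$ emits $(1-\mu\rho_j(z_j))P_s+\mu\rho_j(z_j)O_s$.

On positive examples, $u_s-v\equiv0\pmod q$. On negative examples, $u_s-v$ lies in a set $I$ of at most $2d+2$ integers congruent to $-1$. So the label is the sign of
$$\prod_{i\in I}\big((u_s-v-i)^2-\tfrac12\big).$$
This is a linear separator over at most $n_0=(L+2)^{4d+4}$ monomials in $(u,v)$.

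*Many blocks.* Take the largest even $L$ with $n_0\le n^{\gamma/2}$, so that $L=\Theta((\log n/\log\log n)^2)$. Set
$$M=\lfloor n/n_0\rfloor,\qquad t=\lceil4/\gamma\rceil,\qquad q=\lfloor2^{L/(4t+12)}\rfloor,\qquad T=q^{1/5}.$$
Each view has $M$ blocks of coordinates, and all $rM$ secrets are independent and uniform. A view picks a uniform block, writes its monomials there, and puts zeros elsewhere. The target is a linear separator with $b=\mathrm{polylog}(n)$.

*Correlations.* Let $\delta_s$ be the density, relative to $U$, of either $F_s-U$ or $N_s-P_s$. In each case we claim that, in $L^2(U)$,
$$\langle\delta_s,\delta_s\rangle\le4q,\qquad|\langle\delta_s,\delta_{s'}\rangle|\le16/q\quad(s\ne s').$$
The squared norms are $q-1$ and $2q/(1-\mu)$ respectively. For $F_s-U$ the cross terms vanish, because $u_s-u_{s'}$ is uniform modulo $q$.

For $N_s-P_s$, let $E_c$ be the event that $u$ lies in both windows and $u_s-u_{s'}\equiv c\pmod q$. Then
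$$\langle\delta_s,\delta_{s'}\rangle=\frac q{(1-\mu)^2}\big(2\Pr[E_0]-\Pr[E_1]-\Pr[E_{-1}]\big).$$
Choose $i\in s\setminus s'$ and $i'\in s'\setminus s$. Remove from $E_c$ the points where $u_i=q-1$ or $u_s$ is the largest integer in its window. Remove from $E_{c+1}$ those where $u_i=0$ or $u_s$ is the smallest. Increasing $u_i$ by one is a bijection between what remains.

Each removal condition has probability at most $2/q$ and does not involve $u_{i'}$. Given all the other coordinates, the congruence holds with probability $1/q$ over $u_{i'}$. So $|\Pr[E_c]-\Pr[E_{c+1}]|\le2/q^2$, which proves the claim.

Now let $\omega$ be a distribution on secrets with all masses at most $q^{-2}$. The Gram matrix of the vectors $\sqrt{\omega_s}\,\delta_s$ has diagonal entries at most $4/q$, and its off-diagonal part has Frobenius norm at most $16/q$. Its largest eigenvalue is thus at most $20/q$. Hence every fixed $[-1,1]$-valued $\phi$ satisfies
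$$\mathbf E_{s\sim\omega}|\langle\phi,\delta_s\rangle|\le5/\sqrt q.\tag{3}$$

*The labeled examples.* Give the algorithm their hidden states as well. Conditioned on this data, the secrets remain independent. With probability $1-o(1)$, every block receives fewer than $t$ labeled points, because $rM(n^{1-\gamma}/M)^t=o(1)$.

Each emission has density at most $Cq$ relative to $U$, for a constant $C$. So the data in one block has likelihood ratio at most $(Cq)^t$ under every secret. The average of this ratio over secrets is below $1/q$ with probability at most $1/q$. Since $rM/q=o(1)$, with probability $1-o(1)$ all posterior masses in all blocks are at most
$$q(Cq)^t2^{-L/2}\le q^{-2}.$$
Fix such labeled data and the algorithm's coins.

*The queries.* From now on, $F,P,O,N,U$ include the uniform choice of block. Let $D$ be the unlabeled distribution. If we replace $N$ by $P$ in every view, each state $z_j$, including $0$, emits
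$$F+\mu(\rho_j(z_j)-1)(O-P).$$
All mixed moments of the functions $\rho_j-1$ vanish. The resulting joint distribution is therefore exactly the product of the views' distributions $F$.

We can thus pass from $D$ to $U^r$ in $2r$ steps: replace $N$ by $P$ one view at a time, and then $F$ by $U$ one view at a time. At a step in view $j$, integrate a fixed query $\chi$ over the other views. This leaves a bounded function that is independent of the secrets of view $j$. Applying (3) in each block and averaging gives
$$\mathbf E_{\text{secrets}}\big|\mathbf E_D\chi-\mathbf E_{U^r}\chi\big|\le10r/\sqrt q.$$

Run the algorithm with the answers $\mathbf E_{U^r}\chi$. Its queries and its output $h$ are then fixed. By Markov's inequality and a union bound, all these answers are valid except with probability $10rT^2/\sqrt q=o(1)$. So an oracle that gives them whenever they are valid leads to the output $h$ with probability $1-o(1)$.

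*The error.* By (3) again, replacing $N$ by $P$ in every view changes the error of $h$ on negative examples by $o(1)$ in expectation. The law of a positive example dominates $(1-\gamma/2)$ times the product of the distributions $P$, by our choice of $\mu$. On that product, any prediction is wrong for one of the two labels. The expected error is therefore at least $\min_c\Pr[y=c]-\gamma/2-o(1)$. ∎

These instances are built from exact congruences. Like parity functions, they are open to algebraic attacks outside the SQ model, and Theorem 4 makes no claim about such algorithms.

## 7 Conclusions

For views with finite hidden dependence, few labels are always enough statistically, and whether they are enough for efficient learning of every SQ-learnable problem is decided by a system of polynomial equations. As in other gaps between statistical and computational sample complexity [17], the hardness rests on cryptography. When learning is possible, the algorithm bootstraps among the views before it sees any label, and uses labels only to choose from a cover of constant size.

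For linear separators our classification is incomplete in three respects. It assumes a single negative state, it assumes untied views, and its lower bound holds only for SQ algorithms. The first seems the most interesting to remove. With several negative states, Lemma 3 gives a profile that vanishes on them only on average, and we do not know the right criterion. It would also be useful to know which families of patterns allow a running time that is polynomial in the number of states.
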